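# Unlabelled Value Functions Determine a Generic POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

The value functions of the memoryless stochastic policies of a partially observable Markov decision process (POMDP) form a semi-algebraic set, which Anderson and Montúfar recently described in terms of the model. We study the inverse problem: recovering the model from its value functions, with no record of which policy produced which. Suppose policies are drawn from an unknown smooth positive density. We prove that the distribution of their value functions determines the transitions, rewards and observation kernel of almost every POMDP, up to renaming actions and observations. This holds for every known discount factor whenever there are at least two states, two actions and two observations, and it fails with one observation. The feasible set alone suffices if there are two actions, or if the dimension of the policy polytope is at most the number of states. With four or more actions, this bound is optimal up to a constant factor.

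## 1. Introduction

The geometry of a decision process is often displayed by sampling policies and plotting their value functions. For a fully observable process, the points fill a possibly non-convex polytope (Dadashi et al., 2019). For a POMDP under memoryless policies, they fill a region with curved boundary, cut out by determinants built from the transition kernel, the observation kernel and the rewards (Anderson and Montúfar, 2026).

Such a plot appears to discard most of the model. It shows no trajectory, action or observation, and it does not say which policy lies behind a point. When the policy polytope has larger dimension than the value space, a typical point comes from a continuum of policies. We ask whether the plot nevertheless determines the POMDP.

It does, almost always. An edge of the policy polytope maps to an arc of a rational normal curve, and this arc determines the Bellman equations along the edge up to row operations. Adjacent edges must use the same row operations. A second observation then forces these operations to be trivial. The remaining work is to find enough of the arcs in unlabelled data.

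### 1.1. Contributions

Let there be $n\ge2$ states, $m\ge2$ actions and $k$ observations. The policy polytope has dimension $N=k(m-1)$.

- For all $k\ge2$, the distribution of the value function of a random policy determines a generic POMDP, even if the sampling density is unknown (Theorem 4.4). For $k=1$ it does not (Proposition 5.1).
- For $k\ge2$, the feasible set alone determines a generic POMDP if $m=2$ or $N\le n$ (Theorem 4.1).
- For $k\ge2$ and sufficiently small discount, the feasible set determines a generic POMDP exactly when the reward vectors of the actions are in convex position (Theorem 4.2).
- If $m\ge4$ and $N\ge18n$, then for every discount there is an open set of POMDPs in which one action has no effect on the feasible set (Theorem 5.2).

In the uniqueness statements, only the true model is assumed generic. The competing model is any POMDP of the same size.

### 1.2. Related Works

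Dadashi et al. (2019) proved that changing a policy at one state of a fully observable process moves its value function along a line. Müller and Montúfar (2022) bounded the degree of the corresponding rational maps for POMDPs. Anderson and Montúfar (2026, Theorem 4.4) obtained a determinantal description of the feasible set. We use their viewpoint that, for a fixed value function, the Bellman equation is a linear feasibility problem in the policy, to be studied through its basic solutions. Boundaries of solution sets of general parametric linear systems were studied by Popova and Krämer (2008). These works all go from the model to the set.

In the opposite direction, work on value equivalence shows that different models can agree on values (Grimm et al., 2020). Letcher et al. (2026) recover the transition kernel of a finite fully observable process from $Q$-values for $n$ generic reward functions, with the policies and rewards known. Batra (2026) classifies the kernels that have the same optimal actions for every reward. In our setting there is one unknown reward function, an unknown observation kernel, and no policy labels. We know of no earlier identification result from such data.

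Several of our tools are classical. Generic identifiability is understood as in Allman et al. (2009). The simultaneous diagonalization at the end of our reconstruction goes back to Jennrich (Harshman, 1970), and related spectral methods learn POMDPs from trajectories (Azizzadenesheli et al., 2016). Our analysis of the distribution is a nonlinear version of a familiar fact about splines: a linear projection of the uniform measure on a polytope is smooth away from the images of low-dimensional faces (de Boor et al., 1993).

## 2. Preliminaries

### 2.1. POMDPs and the Bellman Equation

Fix states $\{1,\dots,n\}$, actions $\mathcal A=\{1,\dots,m\}$, observations $\mathcal O=\{1,\dots,k\}$ and a discount $\gamma\in(0,1)$, with $n,m\ge2$. A *model* $\theta$ consists of stochastic matrices $P_a$, reward vectors $r_a\in\mathbb R^n$ and an observation kernel $\beta$. Put $B_o=\operatorname{diag}(\beta(o|s))_s$, so that $\sum_oB_o=I$.

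Let $\Theta$ be the set of models. A *relabelling* of a model permutes its actions and its observations. Objects belonging to a second model $\theta'$ carry a prime.

The memoryless policies form a product $\Pi$ of $k$ simplices. Its vertices are the deterministic policies $v\colon\mathcal O\to\mathcal A$, and two are adjacent when they differ at one observation. Define the $n\times(n+1)$ matrices

$$M_a=[\,\gamma P_a-I\mid r_a\,],\qquad M_\pi=\sum_{o,a}\pi(a|o)B_oM_a=[\,-A_\pi\mid r^\pi\,].$$

Here $A_\pi=I-\gamma P^\pi$, and the value function is $V^\pi=A_\pi^{-1}r^\pi$. We extend $\pi\mapsto M_\pi$ linearly to $\mathbb R^{\mathcal O\times\mathcal A}$. With $\hat x=(x,1)$ and $e=(\mathbf 1,0)$, every policy satisfies

$$M_\pi\hat x=A_\pi(V^\pi-x),\qquad M_\pi e=-(1-\gamma)\mathbf 1.\tag{1}$$

For a face $F$ of $\Pi$, write $V(F)=\{V^\pi:\pi\in F\}$. The *feasible set* is $\mathcal V=V(\Pi)$. We say that $\mathcal V$ *determines* $\theta$ if every $\theta'\in\Theta$ with $\mathcal V'=\mathcal V$ is a relabelling of $\theta$.

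The discount has to be fixed. Multiplying all $M_a$ by $c\in(0,1)$ gives a model with discount $1-c(1-\gamma)$ and the same value functions.

### 2.2. Generic Models

As coordinates on $\Theta$ we take the rewards and all but the first entry of each probability vector. A model is *generic* if its coordinates are algebraically independent over $\mathbb K=\mathbb Q(\gamma)$. Lebesgue-almost every model is generic.

A rational function over $\mathbb K$ that is nonzero somewhere on the affine hull of $\Theta$ is nonzero at every generic model. For example, a generic $\beta$ is positive, and for $k\ge2$ the diagonal entries of $B_2B_1^{-1}$ are distinct.

For vertices $v,w$ of $\Pi$, put $g_{vw}=M_w\hat V^v=(M_w-M_v)\hat V^v$.

**Lemma 2.1.** *A generic model has the following properties.*

*(a) If $v_0,\dots,v_j$ are affinely independent vertices and $j\le n$, then $g_{v_0v_1},\dots,g_{v_0v_j}$ are linearly independent. So are $r^{v_1}-r^{v_0},\dots,r^{v_j}-r^{v_0}$.*

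*(b) For $a\ne b$, the determinant $\delta_{ab}$ of the last $n$ columns of $M_a-M_b$ is nonzero, so $e$ spans the kernel of $M_a-M_b$. For every vertex $v$, no coordinate of $(M_a-M_b)\hat V^v$ vanishes.*

*(c) For an edge $vw$, put $K=I-A_v^{-1}A_w$ and $z=A_v^{-1}g_{vw}$. Then $z,Kz,\dots,K^{n-1}z$ is a basis of $\mathbb R^n$.*

*Proof.* See Appendix A.1. ∎

Any three distinct vertices of a polytope are affinely independent, so (a) applies to all pairs and triples of vertices. In particular, distinct vertices have distinct value functions.

## 3. Corners and Edges of the Feasible Set

### 3.1. Tangent Cones

Let $F$ be a face, let $x\in V(F)$, and let $C_F(x)$ be the polyhedral cone generated by $\{M_\pi\hat x:\pi\in F\}$. By (1), the *fibre*

$$\Phi_F(x)=\{\pi\in F:V^\pi=x\}=\{\pi\in F:M_\pi\hat x=0\}$$

is a polytope. If a vertex of this fibre lies in the relative interior of a face $E\subseteq F$, then $\pi\mapsto M_\pi\hat x$ is injective on $E$. Hence:

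> **(F)** If $C_F(x)$ contains no linear subspace of dimension $j+1$, then every vertex of $\Phi_F(x)$ lies in a face of $F$ of dimension at most $j$.

The tangent cone $T_xX$ of a set $X$ consists of the limits of sequences $\lambda_i(x_i-x)$ with $\lambda_i\ge0$, $x_i\in X$ and $x_i\to x$.

**Proposition 3.1.** *For every model, every face $F$ and every $x\in V(F)$,*

$$T_xV(F)=\bigcup_{\pi\in\Phi_F(x)}A_\pi^{-1}C_F(x).$$

*Proof.* Suppose $V^{\pi_i}\to x$ with $\pi_i\in F$. Along a subsequence, $\pi_i\to\pi\in\Phi_F(x)$. By (1), $\lambda_iA_{\pi_i}(V^{\pi_i}-x)$ lies in the closed cone $C_F(x)$, which gives one inclusion.

Conversely, take $\pi\in\Phi_F(x)$ and $\tilde\pi\in F$, and put $\pi_t=(1-t)\pi+t\tilde\pi$. Then $(V^{\pi_t}-x)/t=A_{\pi_t}^{-1}M_{\tilde\pi}\hat x$, which tends to $A_\pi^{-1}M_{\tilde\pi}\hat x$. ∎

### 3.2. Visible Edges

A vertex $v$ of $F$ is *visible in $F$* if some $y\in\mathbb R^n$ satisfies $y^\top g_{vu}>0$ for all neighbours $u$ of $v$ in $F$. An edge $vw$ is *visible in $F$* if both endpoints are visible and, for one ordering of the endpoints, some $y$ satisfies

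$$y^\top g_{vw}=0,\qquad y^\top g_{vu}>0\quad\text{for all other neighbours $u$ of $v$ in $F$.}\tag{2}$$

An edge $vw$ is *matched* in $\theta'$ if there is an edge $v'w'$ with

$$V^v=V'^{\,v'},\qquad V^w=V'^{\,w'},\qquad A_v^{-1}A_w=(A'_{v'})^{-1}A'_{w'}.\tag{3}$$

**Proposition 3.2.** *Let $\theta,\theta'$ be generic, and let $F,F'$ be faces with $V(F)=V'(F')$. Then every edge visible in $F$ is matched in $\theta'$.*

*Proof.* See Appendix A.2. ∎

If $\dim F\le n$, then every edge of $F$ is visible in $F$. Indeed, by Lemma 2.1(a), the numbers $y^\top g_{vu}$ can be prescribed freely at each vertex.

### 3.3. From Edges to the Model

Let $\Gamma$ be a subgraph of the edge graph of $\Pi$. For each observation $o$, let $H_o$ be the graph on $\mathcal A$ that joins $a$ and $b$ when some edge of $\Gamma$ changes the action at $o$ from $a$ to $b$. We call $\Gamma$ *rich* if it is connected and every $H_o$ is 2-connected, or a single edge when $m=2$. The whole edge graph is rich.

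**Theorem 3.3 (Reconstruction).** *Let $k\ge2$ and let $\theta,\theta'$ be generic. If all edges of a rich subgraph are matched in $\theta'$, then $\theta'$ is a relabelling of $\theta$.*

*Proof.* See Appendix A.3. ∎

The next lemma removes the genericity assumption on the competing model.

**Lemma 3.4.** *Let $\mathcal X(\theta)$ be the union of the sets $V(F)$ over a fixed collection of faces, and let $\theta$ be generic. If every generic solution $\theta'$ of $\mathcal X(\theta')=\mathcal X(\theta)$ is a relabelling of $\theta$, then so is every solution in $\Theta$.*

*Proof.* See Appendix A.4. ∎

## 4. Recovering the Model from Its Value Functions

### 4.1. Recovery from the Feasible Set

**Theorem 4.1.** *Let $k\ge2$, and suppose that $k(m-1)\le n$ or $m=2$. Then every generic model is determined by its feasible set.*

*Proof.* By Proposition 3.2, Theorem 3.3 and Lemma 3.4, it suffices to find a rich subgraph whose edges are visible in $\Pi$. If $N\le n$, take the whole edge graph. For $m=2$, such a subgraph is constructed in Appendix B.1. ∎

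For small discount there is an exact criterion in every size.

**Theorem 4.2.** *Let $k\ge2$, and let the coordinates of $\theta$ be algebraically independent over $\mathbb Q$. There is $\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0)$, the feasible set determines $\theta$ if and only if every $r_a$ is a vertex of $\operatorname{conv}\{r_1,\dots,r_m\}$.*

*Proof.* See Appendix B.1. ∎

For such $\theta$, the criterion holds automatically when $m\le n+1$.

### 4.2. Recovery from the Distribution of Values

When $N>n$, edges of $\Pi$ can map into the interior of $\mathcal V$. They can still be detected in the distribution of values.

A *sampling density* is a smooth, strictly positive probability density $p$ on the closed polytope $\Pi$, such as the uniform one. Let $\mu_{\theta,p}$ be the distribution of $V^\pi$ for $\pi\sim p$. Its support is $\mathcal V$. Its *singular support* is the complement of the largest open subset of $\mathbb R^n$ on which it has a smooth density.

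For $N\ge n$, let $\mathcal W$ be the union of the sets $V(F)$ over all $(n-1)$-dimensional faces $F$. The Zariski closure $X_F$ of each $V(F)$ is irreducible, because $\pi\mapsto V^\pi$ is rational. Call a model *separated* if these varieties have dimension $n-1$ and are pairwise distinct.

**Proposition 4.3.** *Let $N\ge n$. For every model and every sampling density, the singular support of $\mu_{\theta,p}$ is contained in $\mathcal W$. If the model is separated, it equals $\mathcal W$.*

*Proof.* See Appendix B.2. ∎

**Theorem 4.4 (Unlabelled values determine the POMDP).** *Let $n,m,k\ge2$ and let $\theta$ be generic. If $\mu_{\theta,p}=\mu_{\theta',p'}$ for some $\theta'\in\Theta$ and sampling densities $p,p'$, then $\theta'$ is a relabelling of $\theta$.*

*Proof.* If $N\le n$, compare supports and apply Theorem 4.1. Assume $N>n$. All faces in this proof have dimension $n-1$.

*Step 1: Generic models are separated.* At a vertex $v$ of $F$, the differential of $\pi\mapsto V^\pi$ sends each edge vector $w-v$ to $A_v^{-1}g_{vw}$. Lemma 2.1(a) therefore gives $\dim X_F=n-1$.

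For a face $E\ne F$, choose a vertex $v_0\in F\setminus E$ and affinely independent vertices $v_1,\dots,v_n$ of $E$. The polynomial $\det[M_{v_1}\hat x,\dots,M_{v_n}\hat x]$ vanishes on $V(E)$. By Lemma 2.1(a), it does not vanish at $V^{v_0}$. Thus $X_E\ne X_F$.

*Step 2: The sets $\mathcal W$ and $\mathcal W'$ agree.* Proposition 4.3 gives $\mathcal W\subseteq\mathcal W'$. By irreducibility and dimension, each $X_F$ equals some $X'_{F'}$. The $X_F$ are distinct, so $F\mapsto F'$ is injective, hence bijective. Thus $\theta'$ is also separated, and Proposition 4.3 gives $\mathcal W=\mathcal W'$.

*Step 3: The set $\mathcal W$ determines the model.* By Lemma 3.4, it suffices to treat generic $\theta'$ with $\mathcal W'=\mathcal W$. Let $F\mapsto F'$ be as in Step 2. A dense set of policies in $F$ have values outside every $X'_E$ with $E\ne F'$. These values lie in the compact set $V'(F')$, so $V(F)\subseteq V'(F')$. By symmetry, equality holds.

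Every edge of $\Pi$ lies in some $F$ and is visible in $F$. By Proposition 3.2, all edges are matched, and Theorem 3.3 applies. ∎

## 5. Implications and Examples

**Random instances.** The random models in the experiments of Anderson and Montúfar (2026) have Dirichlet kernels and uniform rewards, so they are almost surely generic. Theorem 4.4 covers all the sizes used there. Since the whole model is recovered, the unlabelled values of memoryless policies also determine what can be achieved with memory.

**One observation is not enough.** Without observations to distinguish the rows of the Bellman equation, these rows can be mixed freely.

**Proposition 5.1.** *If $k=1$ and all transition probabilities are positive, then an $n(n-1)$-dimensional family of models has the same map $\pi\mapsto V^\pi$.*

*Proof.* For $G$ near $I$ with $G\mathbf 1=\mathbf 1$, the matrices $GM_a$ define a model, and different $G$ give different models. Since $M'_\pi=GM_\pi$, the value functions agree. ∎

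The same group appears in Batra (2026), acting on the value coordinates instead of the equations.

**Hidden actions.** The restriction on size in Theorem 4.1 cannot be dropped. Let $\Pi_0$ be the face of policies that never use action $m$. We call this action *hidden* if $\mathcal V=V(\Pi_0)$.

**Theorem 5.2.** *Suppose that $m\ge n+2$, or that $m\ge4$ and $k(m-1)\ge18n$. For every $\gamma\in(0,1)$, action $m$ is hidden on a nonempty open subset of $\Theta$. No model in this subset is determined by its feasible set.*

*Proof.* See Appendix C. ∎

When $m\le n+1$, the generic members of this open set have affinely independent reward vectors. The hidden action is then not a mixture of the others. Theorem 4.4 still recovers it from the distribution of values.

**Remark 5.3.** A generic model with three actions has no hidden action. Let $v$ always choose action 1, and put $g_a=M_a\hat V^v$. The vectors $B_og_2$ lie in one open orthant, so $v$ is visible in $\Pi_0$ and is the only policy of $\Pi_0$ with its value. If action 3 were hidden, Proposition 3.1 would place every $B_og_3$ in the cone generated by these vectors.

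The matrix $\operatorname{diag}(g_3(s)/g_2(s))$ would then map the cone generated by the vectors $\beta(o|\cdot)$ into itself. Ratios of coordinates are positive and bounded on this cone, so iterating the matrix shows that it is scalar. This contradicts Lemma 2.1(a) for the three constant policies.

## 6. Conclusion

For generic POMDPs with at least two states and two actions, the distribution of unlabelled value functions determines the model exactly when there are at least two observations. The feasible set carries the same information when there are two actions or when the policy polytope is small, and it can lose an entire action when the polytope is large.

For the feasible set at a fixed discount, our classification is incomplete. We do not decide the case $m=3$ with $N>n$, or the case $4\le m\le n+1$ with $n<N<18n$. Our results also assume exact data and give no rate of recovery from finitely many samples.

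## Appendix Contents

- Appendix A: Proofs for Sections 2 and 3
- Appendix B: Proofs for Section 4
- Appendix C: Construction of Hidden Actions

## A. Proofs for Sections 2 and 3

### A.1. Proof of Lemma 2.1

Each assertion says that a rational function over $\mathbb K$ is nonzero. It suffices to check it at one point of the affine hull of $\Theta$.

(a) Take all $P_a=I$. Then $g_{v_0v_i}=r^{v_i}-r^{v_0}$. Its coordinate $s$ is the bilinear form $b^\top(v_i-v_0)\rho$, evaluated at $b=\beta(\cdot|s)$ and $\rho=(r_a(s))_a$. These $j$ forms are linearly independent as functions of a probability vector $b$ and a vector $\rho$. Hence there are $j$ points at which their evaluation matrix is invertible. Assign these points to $j$ different states.

(b) The last $n$ columns of the matrices $M_a$ have independent entries, so $\delta_{ab}$ is a nonzero polynomial. For the second assertion, take all $P_a=I$, which gives $(M_a-M_b)\hat V^v=r_a-r_b$.

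(c) Take $\beta$ uniform and write $M_w-M_v=B_o(M_b-M_a)$. This can be any matrix annihilating $e$. Adding a common matrix to all the action matrices, we can also arrange $M_v=[-(1-\gamma)I\mid0]$. Then $M_w-M_v=(1-\gamma)[K\mid z]$, so the only constraint on $(K,z)$ is $K\mathbf 1=0$. Choose a basis $z_1,\dots,z_n$ with $z_n=\mathbf 1$, and set $z=z_1$ and $Kz_i=z_{i+1}$ for $i<n$. ∎

### A.2. Proof of Proposition 3.2

Let $vw$ be visible in $F$, with $y$ as in (2), and put $\pi_t=(1-t)v+tw$ and $x_t=V^{\pi_t}$.

**Step 1: The endpoints are values of vertices.** Every policy in $F$ has the form $v+\sum_uc_u(u-v)$, where $c_u\ge0$ and $u$ ranges over the neighbours of $v$ in $F$. Its matrix sends $\hat V^v$ to $\sum_uc_ug_{vu}$. Visibility of $v$ therefore implies that $\Phi_F(V^v)=\{v\}$ and that $C_F(V^v)$ contains no line.

By Proposition 3.1, the tangent cone of $V(F)=V'(F')$ at $V^v$ contains no line. The same proposition, applied to $\theta'$, shows that $C'_{F'}(V^v)$ contains no line. By (F), $V^v=V'^{\,v'}$ for a vertex $v'$. Likewise $V^w=V'^{\,w'}$ for a vertex $w'$, and $v'\ne w'$.

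**Step 2: The edge maps to a rational normal curve.** With $K,z$ as in Lemma 2.1(c), equation (1) gives

$$x_t-V^v=t(I-tK)^{-1}z=\sum_{j\ge0}t^{j+1}K^jz\tag{4}$$

for small $t$. The $n+1$ coordinates of $\phi(t)=\det(I-tK)\,\hat x_t$ are polynomials of degree at most $n$. They are linearly independent, because the vectors $K^jz$ span $\mathbb R^n$. They thus form a basis of these polynomials, and $\phi$ extends to an isomorphism from $\mathbb P^1$ onto a curve $X\subset\mathbb P^n$.

The matrix $(1-t)M_v+tM_w$ annihilates $\phi(t)$. Hence $M_v\xi$ and $M_w\xi$ are linearly dependent for every $\xi\in X$. By Lemma 2.1(a), no vertex other than $v,w$ has its value on $X$. Moreover, $M_w-M_v$ annihilates $\phi(\infty)$, so $\phi(\infty)=[e]$ by Lemma 2.1(b). These conclusions hold for every edge of either model.

**Step 3: The curve comes from an edge of the second model.** Put $g_u(t)=(M_u-M_v)\hat x_t$, and let $y_t$ be the orthogonal projection of $y$ onto $g_w(t)^\perp$. For small $t>0$, we have $g_w(t)\ne0$ and $y_t^\top g_u(t)>0$ for the neighbours $u\ne w$.

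Write $\pi\in F$ as $\pi_t+c(w-v)+\sum_{u\ne w}c_u(u-v)$ with $c_u\ge0$. Then

$$M_\pi\hat x_t=c\,g_w(t)+\sum_{u\ne w}c_ug_u(t).$$

Pairing with $y_t$ shows that $\Phi_F(x_t)=\{\pi_t\}$ and that every linear subspace of $C_F(x_t)$ lies in $\mathbb Rg_w(t)$. As in Step 1, Proposition 3.1 and (F) show that $x_t$ is the value, in $\theta'$, of a policy in a face of dimension at most one.

Infinitely many $x_t$ must come from the same edge. Its curve is irreducible, so it equals $X$. By Step 2, this edge is $v'w'$.

**Step 4: The parametrizations agree.** The automorphism $(\phi')^{-1}\circ\phi$ of $\mathbb P^1$ fixes $0$, $1$ and $\infty$, so it is the identity. Comparing coefficients in (4) gives $K^jz=(K')^jz'$ for all $j$. By Lemma 2.1(c), $K=K'$, which is the last equation of (3). ∎

### A.3. Proof of Theorem 3.3

Let $\Gamma$ be the rich subgraph. For each of its vertices $v$, let $\sigma v$ be the unique vertex with $V'^{\,\sigma v}=V^v$.

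**Step 1: A common row operation.** By (3), the matrix $A'_{\sigma v}A_v^{-1}$ is the same at both ends of each edge. Since $\Gamma$ is connected, it is a constant $G$. As $M_v=A_v[-I\mid V^v]$, we obtain

$$GM_v=M'_{\sigma v}\qquad\text{for all vertices }v\text{ of }\Gamma.\tag{5}$$

Applying this to $e$ gives $G\mathbf 1=\mathbf 1$.

**Step 2: Matching the observations.** Let $U=\bigoplus_oU_o$ be the space of rational $\mathcal O\times\mathcal A$ matrices with zero row sums, decomposed by rows. The map $\kappa\mapsto M_\kappa$ is injective on $U$. Indeed, for $\kappa\ne0$, its entry $\sum_{o,a}\beta(o|1)\kappa_{oa}r_a(1)$ is a nonzero rational polynomial in the model. The same holds for $\theta'$.

The edge vectors of $\Gamma$ span $U$. So (5) defines an invertible $\mathbb Q$-linear map $\psi\colon U\to U$ with

$$GM_\kappa=M'_{\psi\kappa},\qquad\psi(w-v)=\sigma w-\sigma v.$$

The edge vectors along a cycle of $H_o$ form a minimal dependent set, and so do their images. Each image is an edge vector, hence lies in one summand of $U$. By minimality, they all lie in the same summand. Any two edges of a 2-connected graph lie on a common cycle, so $\psi$ maps $U_o$ onto a summand. For $m=2$ this is immediate. Relabel the observations of $\theta'$ so that $\psi U_o=U_o$.

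**Step 3: Matching the actions.** Two vertices of $\Gamma$ now agree at $o$ exactly when their images do. Every action occurs at $o$, so there is a permutation $\sigma_o$ of $\mathcal A$ with $(\sigma v)(o)=\sigma_o(v(o))$. Consequently,

$$GB_o(M_a-M_b)=B'_o(M'_{\sigma_oa}-M'_{\sigma_ob})\qquad\text{for all }o,a,b.\tag{6}$$

Relabel the actions of $\theta'$ so that $\sigma_1$ is the identity.

Take determinants of the last $n$ columns of (6), for $o$ and for $1$. This shows that $\delta'_{\sigma_oa,\sigma_ob}/\delta'_{ab}$ does not depend on the pair $a\ne b$. Since $\theta'$ is generic,

$$\delta_{\sigma_oa,\sigma_ob}\,\delta_{cd}=\delta_{\sigma_oc,\sigma_od}\,\delta_{ab}$$

is a polynomial identity. Each $\delta_{ab}$ is irreducible, being a determinant of independent linear forms, and different unordered pairs give non-proportional polynomials. Unique factorization shows that $\sigma_o$ preserves every unordered pair. For $m=2$ this again is immediate.

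The matrix $M'_a-M'_b$ has full row rank, so (6) now gives

$$G\,B_oB_1^{-1}\,G^{-1}=\pm B'_o(B'_1)^{-1},\tag{7}$$

with a minus sign exactly when $\sigma_o$ exchanges $a$ and $b$. The left side has positive eigenvalues. Thus the sign is plus, and every $\sigma_o$ is the identity.

**Step 4: The row operation is trivial.** By (7), $G$ conjugates $B_2B_1^{-1}$, a diagonal matrix with distinct entries, to a diagonal matrix. So $G$ has exactly one nonzero entry in each row and column. Since $G\mathbf 1=\mathbf 1$, it is a permutation matrix. Both $A_v$ and $GA_v=A'_v$ have positive diagonal entries and nonpositive off-diagonal entries, which forces $G=I$.

Summing (7) over $o$ gives $B_1=B'_1$, and then $B_o=B'_o$ for all $o$. By (6), the difference $M_a-M'_a$ does not depend on $a$. It therefore equals $M_v-M'_v$, which vanishes by (5). ∎

### A.4. Proof of Lemma 3.4

Let $\theta'$ be any solution, and let $Y$ be the set of models $\tilde\theta$ with $\mathcal X(\tilde\theta)=\mathcal X(\theta')$. By the Tarski–Seidenberg theorem, $Y$ is semi-algebraic and defined over $\mathbb K(\theta')$.

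Suppose $\theta$ is not isolated in $Y$. The Nash curve selection lemma (Bochnak et al., 1998, Proposition 8.1.13) gives a real analytic arc $\eta$ on $(-1,1)$ with $\eta(0)=\theta$ and $\eta((0,1))\subseteq Y\setminus\{\theta\}$. A nonzero polynomial over $\mathbb K$ does not vanish at $\eta(0)$, so it vanishes at $\eta(t)$ for only countably many $t$. There are countably many such polynomials. Hence $Y$ contains infinitely many generic models, although $\theta$ has finitely many relabellings. This is a contradiction.

Thus $\theta$ is isolated in $Y$, and its coordinates are algebraic over $\mathbb K(\theta')$. Comparing transcendence degrees shows that $\theta'$ is generic. The hypothesis then applies to $\theta'$. ∎

## B. Proofs for Section 4

### B.1. Two Actions and Small Discounts

**The reward polytope.** Let the coordinates of $\theta$ be algebraically independent over $\mathbb Q$, and suppose every $r_a$ is a vertex of $R=\operatorname{conv}\{r_1,\dots,r_m\}$. Put

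$$Q=\{r^\pi:\pi\in\Pi\}=\sum_oB_oR.$$

By Lemma 2.1(a), the points $r^v$ are distinct and no three are collinear. So the preimage of a vertex or edge of $Q$ is a vertex or edge of $\Pi$. These preimages form a connected graph $\Gamma_Q$.

This graph is rich. Given $o$ and an edge $[r_a,r_b]$ of $R$, choose $y$ such that $\rho\mapsto y^\top B_o\rho$ is maximized over $R$ exactly on that edge. The policies maximizing $y^\top r^\pi$ use only $a$ and $b$ at $o$. Small generic perturbations of $y$ show that the corresponding face of $Q$ has vertices using each of these actions. An edge path between them in that face changes the action at $o$ from $a$ to $b$. Thus $H_o$ contains the graph of $R$. That graph is a single edge for $m=2$ and is 2-connected for $m\ge3$ (Balinski, 1961).

By construction, the edges of $\Gamma_Q$ satisfy the visibility conditions with $r^u-r^v$ in place of $g_{vu}$.

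**Proof of Theorem 4.1 for $m=2$.** For a neighbour $u$ of $v$ that differs from it at $o$,

$$g_{vu}=\pm B_o(M_2-M_1)\hat V^v,\qquad r^u-r^v=\pm B_o(r_2-r_1),$$

with the same sign. By Lemma 2.1(b), $g_{vu}=\Lambda_v(r^u-r^v)$ for an invertible diagonal matrix $\Lambda_v$ that does not depend on $u$. Invertible linear maps preserve the visibility conditions, so all edges of $\Gamma_Q$ are visible in $\Pi$. ∎

**Proof of Theorem 4.2.** Suppose every $r_a$ is a vertex of $R$. As $\gamma\to0$, we have $g_{vu}\to r^u-r^v\ne0$. The visibility conditions survive small perturbations: for (2), project $y$ onto the orthogonal complement of the perturbed $g_{vw}$. So the edges of $\Gamma_Q$ are visible for all small $\gamma$.

For rational $\gamma$ the model is generic, so $\mathcal V$ determines $\theta$ for all small rational $\gamma$, as in Theorem 4.1. The set of discounts for which $\mathcal V$ determines $\theta$ is semi-algebraic. It therefore contains an interval $(0,\gamma_0)$.

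Now suppose $r_c$ is not a vertex. By Carathéodory's theorem and algebraic independence, it lies in the interior of a simplex spanned by $n+1$ other reward vectors. For $\gamma\le1/2$, all value functions of models near $\theta$ lie in a fixed ball. If $\gamma$ is small, $x$ is in this ball and $\tilde r_c$ is near $r_c$, then

$$\tilde r_c+\gamma P_cx\in\operatorname{conv}\{r_a+\gamma P_ax:a\ne c\}.$$

In any solution of the Bellman equation, action $c$ can thus be replaced by a mixture of the others. The feasible set does not depend on $\tilde r_c$, so it does not determine $\theta$. ∎

### B.2. Proof of Proposition 4.3

By (1), the differential of $V$ at a policy $\pi$ with value $x$ is $\kappa\mapsto A_\pi^{-1}M_\kappa\hat x$. For a face $E\ni\pi$, the rank of $V|_E$ at $\pi$ is therefore $\dim C_E(x)$. Call $\pi$ *regular* if this rank is $n$ for the smallest face containing $\pi$.

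**Step 1: Regular policies contribute smoothly.** Near a relative interior point of a face $E$, the polytope $\Pi$ has affine coordinates in $\mathbb R^{\dim E}\times[0,\infty)^{N-\dim E}$. At a regular policy, the inverse function theorem lets us replace $n$ of the unconstrained coordinates by the coordinates of $V$. A smooth density supported in this chart pushes forward to a smooth density, by integrating out the other coordinates.

If $\pi$ is not regular, (F) shows that $V^\pi\in\mathcal W$. So the compact fibre over any $x\notin\mathcal W$ consists of regular policies. A partition of unity shows that $\mu_{\theta,p}$ is smooth near $x$.

**Step 2: Typical points of $\mathcal W$.** Let the model be separated, and let $F$ be an $(n-1)$-dimensional face. A dense set of policies $\pi_0$ in the relative interior of $F$ have two properties: $V|_F$ has rank $n-1$ at $\pi_0$, and $x=V^{\pi_0}$ is not in the image of any other $(n-1)$-dimensional face. Singular supports are closed, so it suffices to prove that $\mu_{\theta,p}$ is singular at each such $x$.

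The map $\pi\mapsto M_\pi\hat x$ is injective on $F$. Hence $\pi_0$ is the only policy with value $x$ in any face of dimension at most $n-1$. By (F),

$$x\in V(E)\ \text{ and }\ \dim C_E(x)<n\quad\Longrightarrow\quad\Phi_E(x)=\{\pi_0\}.\tag{8}$$

In particular, every other policy with value $x$ is regular.

Also, $V|_E$ has rank $n$ at $\pi_0$ for every $n$-dimensional face $E\supset F$. Otherwise, the equation $M_\pi\hat x=0$ would hold on a line through $\pi_0$ in the affine hull of $E$. Since $\pi_0$ is in the relative interior of a facet of $E$, this line meets $E$ in more than one point, contradicting (8).

**Step 3: The remaining contribution is singular.** Let $p_0$ be $p$ multiplied by a nonnegative cutoff that equals one near $\pi_0$ and has small support. By Steps 1 and 2, the pushforward of $p-p_0$ is smooth near $x$. We show that the pushforward $\mu_0$ of $p_0$ is not.

Put $c=N-n+1$. Near $\pi_0$, use coordinates $(u,t)\in\mathbb R^{n-1}\times[0,\infty)^c$ in which $F=\{t=0\}$. The image of $F$ is locally a smooth hypersurface $\{f=0\}$ with $df\ne0$. Put $\varphi=f\circ V$. Then $\varphi(u,0)=0$. By the last paragraph of Step 2, each $\partial_{t_j}\varphi$ is nonzero at $\pi_0$, so we may assume it has constant sign on a box containing the support of $p_0$.

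For any smooth $a$ compactly supported in this box, as $\lambda\to\infty$,

$$\int a\,e^{\mathrm i\lambda\varphi}\,du\,dt=\Big(\frac{\mathrm i}{\lambda}\Big)^{c}\int\frac{a(u,0)}{\prod_j\partial_{t_j}\varphi(u,0)}\,du+O(\lambda^{-c-1}).\tag{9}$$

This follows by induction on $c$, the case $c=0$ being trivial. Integrate by parts $c+1$ times in $t_c$. The remainder is $O(\lambda^{-c-1})$, and the $j$-th boundary term is $\lambda^{-j}$ times an integral of the same form with $c-1$ constrained variables. Only the first boundary term contributes at order $\lambda^{-c}$.

Suppose $\mu_0$ were smooth near $x$. Take a cutoff $\chi\ge0$ supported close to $x$, with $\chi(x)=1$. Since $df\ne0$, the integral $\int\chi e^{\mathrm i\lambda f}d\mu_0$ would decay faster than every power of $\lambda$. But it equals (9) with $a=(\chi\circ V)p_0$. The leading coefficient is nonzero, because its integrand has constant sign and does not vanish at $\pi_0$. This is a contradiction. ∎

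## C. Construction of Hidden Actions

We prove Theorem 5.2. Its last assertion follows from the first by perturbing $r_m$.

**Step 1: An open sufficient condition.** Put $\mathcal V_0=V(\Pi_0)$ and

$$h(x,y)=\sum_o\max_a\,y^\top B_oM_a\hat x.$$

Define $h_0$ in the same way, with $a<m$. By convex separation, $x\in\mathcal V$ exactly when $h(x,y)\ge0$ for all $y$. The same holds for $\mathcal V_0$ and $h_0$. Consider the condition

$$y^\top B_oM_m\hat x<\max_{a<m}y^\top B_oM_a\hat x\quad\text{for all }o,\text{ whenever }x\in\mathcal V_0,\ \|y\|=1,\ h_0(x,y)=0.\tag{10}$$

It is open in $\theta$, because $\Pi_0$ and the unit sphere are compact.

Assume (10), and suppose that points $x_i\in\mathcal V\setminus\mathcal V_0$ converge to $x\in\mathcal V_0$. Choose unit vectors $y_i$ with $h_0(x_i,y_i)<0$, and pass to a subsequence with limit $y$. Then $h_0(x,y)=0$. By (10), $h=h_0$ near $(x,y)$, which contradicts $x_i\in\mathcal V$.

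So $\mathcal V_0$ is open and closed in the connected set $\mathcal V$, and action $m$ is hidden. It remains to find one model satisfying (10).

**Step 2: Reduction to a polytope.** For $a<m$, let $P_a=P$ be the matrix with all entries $1/n$, and put $A=I-\gamma P$. Let $R=\operatorname{conv}\{r_a:a<m\}$, $L=\operatorname{span}R$ and $Q=\sum_oB_oR$. We will choose these rewards and a positive $\beta$ so that $0$ is in the relative interior of $R$, $\mathbf 1\in L$, and

$$w^\top z>0\quad\text{whenever }w=B_oy\in L^\perp\setminus\{0\}\text{ and }z\text{ maximizes }y^\top z\text{ over }Q.\tag{11}$$

Given such choices, let $Z$ be the orthogonal projection onto $L^\perp$, and set

$$r_m=0,\qquad P_m=P-\frac{\varepsilon}{\gamma}ZA.$$

Since $ZA\mathbf 1=0$, this matrix is stochastic for small $\varepsilon>0$.

The pairs $(x,y)$ in (10) are those for which $z=Ax$ maximizes $y^\top z$ over $Q$. They form a compact set that does not depend on $\varepsilon$. With $w=B_oy$, the inequality in (10) reads

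$$\max_{a<m}w^\top r_a+\varepsilon\,w^\top Zz>0.$$

The first term is nonnegative and vanishes only when $w\in L^\perp$. In that case $w^\top Zz>0$ by (11). Compactness gives (10) for small $\varepsilon$.

If $m\ge n+2$, choose $R$ with $0$ in its interior and take any positive $\beta$. Then (11) is vacuous. From now on, assume $4\le m\le n+1$ and $k(m-1)\ge18n$, so that $k\ge18$.

**Step 3: Rewards and observations.** Put $q=\lfloor k/7\rfloor$ and $J=\lfloor(m-1)/3\rfloor$. Then

$$J(2q+2)\ge\frac{m-1}{5}\cdot\frac{2k}{7}\ge n,$$

so we can partition the states into blocks $S_1,\dots,S_J$ of size at most $2q+2$.

Let $\ell_1(t)=1$, $\ell_2(t)=t$ and $\ell_3(t)=-1-t$. For each $j\le J$ and $i\le3$, give one action, denoted $(j,i)$, the reward $\ell_i(s)$ at states $s\in S_j$ and zero elsewhere. Any remaining actions $a<m$ repeat one of these. Each triple of rewards sums to zero, so $0$ is in the relative interior of $R$. Also $\mathbf 1\in L$.

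At $t=e^{2\pi\mathrm i/3}$, the three numbers $\ell_i(t)$ form an equilateral triangle. Choose distinct $t_1,\dots,t_q$ in the upper half-plane, so close to this point that the corresponding triangles have all angles larger than $2\pi/7$. To each pair $(l,\zeta)$ with $l\le q$ and $\zeta^7=1$, assign one observation $o$ and the matrix

$$D_o=\operatorname{diag}\Big(\operatorname{Re}\frac{\zeta}{t_l-s}\Big)_s.$$

Set $D_o=0$ for the remaining observations. Then $\sum_oD_o=0$, so $B_o=(I+\eta D_o)/k$ defines a positive observation kernel for small $\eta>0$.

**Step 4: No common maximizer.** Let $w\in L^\perp$, and put $c(o,a)=w^\top D_or_a$ for $a<m$. We claim that $w=0$ if some pair $(o,a)$ satisfies

$$c(o',b)-c(o,b)\le c(o',a)-c(o,a)\qquad\text{for all }o'\text{ and all }b<m.\tag{12}$$

Put $f_j(t)=\sum_{s\in S_j}w_s/(t-s)$. Since $\sum_{s\in S_j}w_s=\sum_{s\in S_j}s\,w_s=0$, we have

$$c\big((l,\zeta),(j,i)\big)=\operatorname{Re}\big(\zeta f_j(t_l)\ell_i(t_l)\big),$$

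and $f_j(t)=O(t^{-3})$ at infinity. The numerator of $f_j$ is thus a real polynomial of degree at most $2q-1$. If it vanishes at every $t_l$, it also vanishes at their conjugates, and then $w=0$ on $S_j$.

Let $a=(j,i)$ satisfy (12), and suppose some $f_j(t_l)$ is nonzero. For each of the two actions $b=(j,i')$ with $i'\ne i$, the observation $o$ minimizes $c(\cdot,a)-c(\cdot,b)$, and this minimum is negative. Hence $o=(l,\zeta)$ for some $l$ with $f_j(t_l)\ne0$. Minimality over the seventh roots of unity shows that both numbers

$$\zeta f_j(t_l)\big(\ell_i(t_l)-\ell_{i'}(t_l)\big),\qquad i'\ne i,$$

have argument within $\pi/7$ of $\pi$. The angle between them is then at most $2\pi/7$, contrary to the choice of $t_l$.

Therefore $w=0$ on $S_j$ and $c(\cdot,a)=0$. Now (12) gives $c(o',b)\le c(o,b)$ for all $o'$ and $b$. Both sides sum to zero over each triple of actions, so equality holds. Summing over $o'$ gives $c=0$. All the $f_j(t_l)$ therefore vanish, and $w=0$.

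**Step 5: Verification of (11).** Suppose (11) fails along a sequence $\eta\to0$. We may fix $o$ and assume $\|w\|=1$. Write $z=\sum_{o'}B_{o'}\rho_{o'}$ with $\rho_{o'}\in R$. Since $w\in L^\perp$, each $\rho_{o'}$ maximizes over $\rho\in R$ the function

$$y^\top B_{o'}\rho=\eta\,w^\top(I+\eta D_o)^{-1}(D_{o'}-D_o)\rho.$$

The failure of (11) says that $\sum_{o'}w^\top D_{o'}\rho_{o'}\le0$.

Pass to a subsequential limit. This inequality persists, and each $\rho_{o'}$ now maximizes $w^\top(D_{o'}-D_o)\rho$ over $R$. Let $\bar\rho$ be the average of the $\rho_{o'}$. Since $\sum_{o'}D_{o'}=0$,

$$\sum_{o'}w^\top(D_{o'}-D_o)(\rho_{o'}-\bar\rho)=\sum_{o'}w^\top D_{o'}\rho_{o'}\le0.$$

Every summand on the left is nonnegative, so all of them vanish. Thus $\bar\rho$ maximizes all $k$ linear functions at once. So does any $r_a$ with positive weight in a convex representation of $\bar\rho$. This is (12) with $w\ne0$, contradicting Step 4. Hence (11) holds for small $\eta$. ∎
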